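# The Ralph–Xu Theorem on Stationary Points of Sample Average Two-Stage Stochastic Programs: A Descent Direction Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Ralph and Xu on exponential convergence of stationary points in the sample average approximation (SAA) of nonconvex two-stage stochastic programs. We take an i.i.d. sample and a compact subset of the convex first-stage feasible set. On that subset we assume that the second-stage Karush-Kuhn-Tucker sets are nonempty and locally bounded, and that the associated Lagrangian gradients have a bound with a finite exponential moment. The probability that the subset contains an SAA stationary point at least a fixed distance from all relaxed stationary points then decays exponentially in the sample size. The proof consists of a separation argument, a scalar Chernoff bound, and a finite cover. For a closed feasible set it yields the Ralph–Xu theorem without its piecewise continuity, Hölder continuity, and error bound hypotheses. An appendix covers feasible sets that are not closed, retaining piecewise continuity and the error bound.

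*Key words:* sample average approximation; stochastic generalized equation; stationary point; Chernoff bound

*MSC subject classification:* Primary: 90C15; secondary: 49J53, 60F10

## 1. Introduction

Our subject is the two-stage stochastic program

$$
\begin{aligned}
\min_{x\in X,\ y(\cdot)}\quad & \mathbb E[f(x,y(\omega),\xi(\omega))]\\
\text{s.t.}\quad & g(x,y(\omega),\xi(\omega))\le 0,\quad h(x,y(\omega),\xi(\omega))=0\quad\text{a.s.}
\end{aligned}\tag{1}
$$

Here $X\subset\mathbb R^m$ is nonempty and convex, $\xi$ is a random vector with support $\Xi\subset\mathbb R^r$, and $f,g,h$ are continuously differentiable on $\mathbb R^m\times\mathbb R^n\times\mathbb R^r$. An i.i.d. sample $\xi^1,\dots,\xi^N$ gives the sample average approximation (SAA)

$$
\begin{aligned}
\min_{x\in X,\ y^1,\dots,y^N}\quad & \frac1N\sum_{i=1}^N f(x,y^i,\xi^i)\\
\text{s.t.}\quad & g(x,y^i,\xi^i)\le 0,\quad h(x,y^i,\xi^i)=0,\quad i=1,\dots,N.
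\end{aligned}\tag{2}
$$

Without convexity, a solver applied to (2) can be expected to return only a stationary point $(x^N,y^1,\dots,y^N)$. Ralph and Xu [14] introduce a set $X^\#$ of relaxed stationary points of (1) to describe the limits of $x^N$. Their main result [14, Theorem 6.2] states that, under hypotheses recalled in §4.3,

$$
\operatorname{Prob}\{d(x^N,X^\#)\ge\epsilon\}\le c(\epsilon)e^{-\beta(\epsilon)N}.\tag{3}
$$

They obtain (3) by comparing a set-valued sample average with its expectation, uniformly in $x$. They first transfer a uniform exponential law for Hölder functions (Shapiro and Xu [16]) to set-valued mappings. They then prove a structure theorem for expectations of piecewise continuous mappings, apply the uniform law region by region, and conclude with an assumed error bound.

Uniform laws also underlie the related exponential estimates of Balaji and Xu [3], Xu [19], and Chen et al. [5], which impose continuity or calmness conditions. Once a uniform law is available, compactness is known to be a substitute for the error bound; see [5, 19]. The uniform law itself, however, requires extra structure: Tian and Royset [17] show that it can fail for bounded outer semicontinuous mappings. Almost sure convergence of solutions does not need that structure; see Shapiro and Xu [15], Norkin and Wets [12], and Le [10]. Norkin and Wets [11] also derive concentration inequalities for bounded random sets and mappings from inequalities of Talagrand type.

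We make no uniform comparison. A point $\bar x\in X$ outside $X^\#$ has a feasible direction along which the largest slope of the integrand has negative mean. The mean remains negative when the slope is also maximized over a small ball around $\bar x$. An SAA stationary point in that ball would force the sample mean of this one scalar variable to be nonnegative, which is exponentially unlikely.

The probabilistic device is classical. Local suprema and a finite cover are the basis of Wald's consistency proof [18], and Bahadur [2] combines them with exponential bounds for maximum likelihood estimators. Choosing a direction separately at each point is familiar from the upper bound in Cramér's theorem (Dembo and Zeitouni [7, §2.2]). Local enlargements of set-valued mappings appear in [12, 15].

The contributions of the paper are the following.

(a) We apply this device directly to generalized equations over a convex set. For a closed, nonempty-valued integrand with a $\sigma$-compact graph and an exponentially integrable bound, we obtain an exponential estimate for the solutions in a compact subset (Theorem 3.1).

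(b) We deduce the Ralph–Xu theorem (Theorem 4.1 and Corollary 4.1). When $X$ is closed, as it is in the result from which they derive that theorem, piecewise continuity, Hölder continuity, and the error bound can all be omitted.

Section 2 collects two standard facts. Section 3 contains the argument, and §4 applies it to (2). The appendix is not needed when $X$ is closed.

## 2. Preliminaries

We write $B(x,\delta)$ for a closed Euclidean ball and $\mathcal B=B(0,1)$. For sets $A,A'\subset\mathbb R^m$, put

$$
\|A\|=\sup_{v\in A}\|v\|,\qquad \sigma(u,A)=\sup_{v\in A}u^Tv,\qquad \mathbb D(A,A')=\sup_{v\in A}d(v,A'),
$$

with $\sup\varnothing=-\infty$ and $d(v,\varnothing)=+\infty$. Note that $\sigma(u,A)=\sigma(u,\operatorname{conv}A)$. The normal cone to $X$ at $x\in X$ is

$$
\mathcal N_X(x)=\{v:\ v^T(w-x)\le0\ \text{ for all } w\in X\}.
$$

"Almost all" (a.a.) refers to the law of $\xi$. Every event that we estimate is enclosed in a measurable one, so Prob may be read as outer probability.

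**2.1. Measurability.** A set is $\sigma$-compact if it is a countable union of compact sets. Open and closed subsets of a Euclidean space are $\sigma$-compact, and the property is preserved by finite intersections, finite products, and continuous images.

If $G\subset\mathbb R^p\times\mathbb R^r$ is $\sigma$-compact and $\varphi:\mathbb R^p\to\mathbb R$ is continuous, then

$$
\xi\mapsto\sup\{\varphi(a):(a,\xi)\in G\}
$$

is Borel measurable. Indeed, the set where it exceeds $s$ is the projection of the $\sigma$-compact set $\{(a,\xi)\in G:\varphi(a)>s\}$.

**2.2. Expectations of random sets.** The Aumann expectation $\mathbb E[A(\xi)]$ of a random set in $\mathbb R^m$ consists of the means of its integrable selections. Suppose that $A(\xi)$ is nonempty, compact, and convex for a.a. $\xi$, that each $\sigma(u,A(\cdot))$ is measurable, and that $\|A(\xi)\|$ has an integrable bound. Then $\mathbb E[A(\xi)]$ is nonempty, compact, and convex, and

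$$
\sigma(u,\mathbb E[A(\xi)])=\mathbb E[\sigma(u,A(\xi))]\qquad\text{for all }u.\tag{4}
$$

See Aumann [1], Castaing and Valadier [4, Chapters III and V], and Papageorgiou [13, Proposition 3.4]. These basic properties are also used in [14].

## 3. Sample average approximation of a generalized equation

Let $\Gamma:\mathbb R^m\times\mathbb R^r\to2^{\mathbb R^m}$ have a $\sigma$-compact graph, and define

$$
F(x)=\mathbb E[\operatorname{conv}\Gamma(x,\xi)],\qquad F_N(x)=\frac1N\sum_{i=1}^N\operatorname{conv}\Gamma(x,\xi^i).
$$

Let $X^*=\{x\in X:0\in F(x)+\mathcal N_X(x)\}$. We compare $X^*$ with those solutions of

$$
0\in F_N(x)+\mathcal N_X(x)\tag{5}
$$

that lie in a given compact set $\mathcal X\subset X$.

**Assumption 3.1.**

(a) For each $x\in\mathcal X$ and a.a. $\xi$, the set $\Gamma(x,\xi)$ is nonempty and $\Gamma(\cdot,\xi)$ is closed at $x$ relative to $\mathcal X$. That is, if $x^k\in\mathcal X$, $v^k\in\Gamma(x^k,\xi)$, and $(x^k,v^k)\to(x,v)$, then $v\in\Gamma(x,\xi)$. The exceptional null set may depend on $x$.

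(b) There are a measurable $\eta\ge0$ and a number $\tau>0$ such that $\mathbb E[e^{\tau\eta(\xi)}]<\infty$ and $\sup_{x\in\mathcal X}\|\Gamma(x,\xi)\|\le\eta(\xi)$ for a.a. $\xi$.

Under this assumption, for each $x\in\mathcal X$ the set $\Gamma(x,\xi)$ is almost surely nonempty and compact. Its support function is measurable by §2.1, so §2.2 applies to $\operatorname{conv}\Gamma(x,\xi)$.

Our only probabilistic estimate is the bound of Chernoff [6], in the following form.

**Lemma 3.1.** *Let $\eta$ be as in Assumption 3.1(b). Let $Y_1\ge Y_2\ge\cdots$ be measurable functions of $\xi$ such that $|Y_k|\le C(1+\eta)$ almost surely for a constant $C$, and $\mathbb E[\lim_kY_k]<0$. Then there are an index $k$ and $\rho\in(0,1)$ with*

$$
\operatorname{Prob}\Big\{\sum_{i=1}^NY_k(\xi^i)\ge0\Big\}\le\rho^N\qquad\text{for all }N\ge1.
$$

*Proof.* By dominated convergence, $\mathbb E[Y_k]<0$ for some $k$. The function $M(t)=\mathbb E[e^{tY_k}]$ is finite near $0$, with $M(0)=1$ and $M'(0)=\mathbb E[Y_k]<0$. Hence $\rho:=M(t)<1$ for some $t>0$. Apply Markov's inequality to $\exp(t\sum_iY_k(\xi^i))$, whose mean is $\rho^N$. □

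**Theorem 3.1 (Exponential convergence).** *Let $X$ be convex, $\mathcal X\subset X$ be compact, and $\Gamma$ have a $\sigma$-compact graph and satisfy Assumption 3.1. For every $\epsilon>0$ there are $c,\beta>0$ such that, for all $N\ge1$,*

$$
\operatorname{Prob}\{\text{(5) has a solution }x\in\mathcal X\text{ with }d(x,X^*)\ge\epsilon\}\le ce^{-\beta N}.
$$

*Proof.* The set $Z=\{x\in\mathcal X:d(x,X^*)\ge\epsilon\}$ is compact, and we may suppose it nonempty. Fix $\bar x\in Z$.

*Step 1: a descent direction.* The closed convex set $F(\bar x)+\mathcal N_X(\bar x)$ does not contain $0$. Strict separation gives $u$ with

$$
\sigma(u,F(\bar x))+\sigma(u,\mathcal N_X(\bar x))<0.
$$

The support function of a cone takes only the values $0$ and $+\infty$. Thus $\sigma(u,F(\bar x))<0$, and $u$ lies in the polar of $\mathcal N_X(\bar x)$, which is the closure of $\{s(w-\bar x):s\ge0,\ w\in X\}$. Since $\sigma(\cdot,F(\bar x))$ is continuous and positively homogeneous, some $w\in X$ satisfies $\sigma(w-\bar x,F(\bar x))<0$. By (4),

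$$
\mathbb E[\sigma(w-\bar x,\Gamma(\bar x,\xi))]<0.\tag{6}
$$

*Step 2: the largest slope near $\bar x$.* Define

$$
Y_k(\xi)=\sup\{(w-x)^Tv:\ x\in\mathcal X\cap B(\bar x,1/k),\ v\in\Gamma(x,\xi)\}.
$$

These functions decrease in $k$ and are measurable by §2.1. Take any $\xi$ for which $\eta(\xi)<\infty$, Assumption 3.1(a) holds at $\bar x$, and the bound in (b) holds. Then $|Y_k(\xi)|\le(\|w-\bar x\|+1)\eta(\xi)$.

Choose $(x^k,v^k)$ attaining the supremum to within $1/k$. We have $x^k\to\bar x$ and $\|v^k\|\le\eta(\xi)$. Hence a subsequence of $\{v^k\}$ converges, and its limit lies in $\Gamma(\bar x,\xi)$. It follows that

$$
\lim_kY_k(\xi)\le\sigma(w-\bar x,\Gamma(\bar x,\xi)).
$$

In view of (6), Lemma 3.1 applies. Fix the $k$ and $\rho$ that it provides.

*Step 3: a finite cover.* Suppose that $x\in\mathcal X\cap B(\bar x,1/k)$ solves (5). There are then $v^i\in\operatorname{conv}\Gamma(x,\xi^i)$ with $-\sum_iv^i\in\mathcal N_X(x)$. Because $w\in X$,

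$$
0\le\sum_{i=1}^N(w-x)^Tv^i\le\sum_{i=1}^NY_k(\xi^i).
$$

So the probability that $\mathcal X\cap B(\bar x,1/k)$ contains a solution is at most $\rho^N$. The ball depends on neither the sample nor $N$. Finitely many such balls cover $Z$, say $c$ of them, with constants $\rho_1,\dots,\rho_c$. The union bound gives the claim with $\beta=-\log\max_l\rho_l$. □

## 4. Convergence of stationary points

**4.1. KKT conditions.** Write $z=(y,\lambda,\mu)$, and let

$$
L(x,z,\xi)=f(x,y,\xi)+\lambda^Th(x,y,\xi)+\mu^Tg(x,y,\xi).
$$

The Karush-Kuhn-Tucker (KKT) set of the second stage is

$$
\mathcal K(x,\xi)=\{z:\ \nabla_yL(x,z,\xi)=0,\ \ h(x,y,\xi)=0,\ \ 0\le\mu\perp-g(x,y,\xi)\ge0\}.
$$

Following Ralph and Xu [14, §6], put

$$
\hat\Phi(x,\xi)=\{\nabla_xL(x,z,\xi):z\in\mathcal K(x,\xi)\},\qquad\Phi(x,\xi)=\operatorname{conv}\hat\Phi(x,\xi),
$$

$$
X^\#=\{x\in X:\ 0\in\mathbb E[\Phi(x,\xi)]+\mathcal N_X(x)\}.
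$$

A point $(x,y^1,\dots,y^N)$ with $x\in X$ is *stationary* for (2) if there are multipliers such that $z^i=(y^i,\lambda^i,\mu^i)\in\mathcal K(x,\xi^i)$ for every $i$ and

$$
0\in\frac1N\sum_{i=1}^N\nabla_xL(x,z^i,\xi^i)+\mathcal N_X(x).\tag{7}
$$

**4.2. Exponential convergence.** It remains to check that $\hat\Phi$ fits the framework of §3.

**Theorem 4.1.** *Let $\mathcal X$ be a compact subset of the convex set $X$. Suppose that*

(a) *for each $x\in\mathcal X$ and a.a. $\xi$, the set $\mathcal K(x,\xi)$ is nonempty, and the sets $\mathcal K(x',\xi)$ with $x'\in\mathcal X$ near $x$ lie in one bounded set;*

(b) *$\sup_{x\in\mathcal X}\|\hat\Phi(x,\xi)\|\le\eta(\xi)$ for a.a. $\xi$, where $\eta\ge0$ is measurable and $\mathbb E[e^{\tau\eta(\xi)}]<\infty$ for some $\tau>0$.*

*Then for every $\epsilon>0$ there are $c,\beta>0$ with the following property. For all $N\ge1$, the probability that (2) has a stationary point with $x\in\mathcal X$ and $d(x,X^\#)\ge\epsilon$ is at most $ce^{-\beta N}$.*

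*Proof.* Take $\Gamma=\hat\Phi$, so that $X^*=X^\#$ and (7) implies (5). The graph of $\mathcal K$ is closed because $f,g,h$ are continuously differentiable. The graph of $\hat\Phi$ is a continuous image of it and is therefore $\sigma$-compact.

Let $x$ and $\xi$ be as in (a). Suppose that $x^k\to x$ in $\mathcal X$, $z^k\in\mathcal K(x^k,\xi)$, and $\nabla_xL(x^k,z^k,\xi)\to v$. By (a), a subsequence of $\{z^k\}$ converges to some $z$. Then $z\in\mathcal K(x,\xi)$ and $v=\nabla_xL(x,z,\xi)\in\hat\Phi(x,\xi)$. Thus Assumption 3.1 holds, and Theorem 3.1 applies. □

**4.3. The theorem of Ralph and Xu.** The hypotheses of [14, Theorem 6.2] are listed below. Conditions (R1) and (R2) form Assumption 6.1 of [14], while (R3) and (R4) are Assumptions 6.2 and 6.3. Conditions (R5) and (R6) are (a)–(c) of the theorem.

- **(R1)** For each $x\in X$ and a.a. $\xi$, the second-stage feasible set and the set of second-stage stationary points $y$ are nonempty and uniformly bounded near $(x,\xi)$. The Mangasarian-Fromovitz condition holds at the stationary points.
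- **(R2)** For every $K>0$, a square integrable function of $\xi$ bounds the multipliers and the $x$-derivatives of $f,g,h$ at all second-stage stationary points with $x\in K\mathcal B$.
- **(R3)** There are $K$ and $N^0$ such that, for $N\ge N^0$, the method almost surely returns a stationary point of (2) with $x^N\in K\mathcal B$.
- **(R4)** The set $X^\#$ is nonempty, and there are $\alpha,\nu,N^*>0$ such that, for $N\ge N^*$, almost surely
$$
d(x^N,X^\#)\le\alpha\sup_{x\in K\mathcal B}\mathbb D\Big(\frac1N\sum_{i=1}^N\Phi(x,\xi^i),\ \mathbb E[\Phi(x,\xi)]\Big)^{\nu}.
$$
- **(R5)** The mapping $\hat\Phi$ is stochastic piecewise continuous on $K\mathcal B$ (see the appendix). Its pieces are Hölder continuous in $x$ with an integrable modulus $\kappa_1(\xi)\ge0$.
- **(R6)** There is an integrable bound $\eta(\xi)\ge0$ on $\|\hat\Phi(x,\xi)\|$ for $x\in K\mathcal B$ such that the moment-generating function of $\kappa_1+\eta$ is finite near zero.

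**Corollary 4.1 (Ralph and Xu [14], Theorem 6.2).** *Under (R1)–(R6), for every $\epsilon>0$ there are $c(\epsilon),\beta(\epsilon)>0$ such that (3) holds for $N\ge\max\{N^0,N^*\}$. If $X$ is closed, then (R4) and (R5) can be omitted, $\kappa_1$ can be taken as $0$ in (R6), and (3) holds for $N\ge N^0$.*

*Proof.* Let $X$ be closed, so that $\mathcal X=X\cap K\mathcal B$ is compact. Condition (R1) makes $\mathcal K$ nonempty and locally bounds its $y$-components, and (R2) bounds the multipliers. This is hypothesis (a) of Theorem 4.1. Hypothesis (b) follows from (R6), since $\kappa_1\ge0$. By (R3), $x^N\in\mathcal X$ almost surely, and Theorem 4.1 gives (3).

Closedness of $X$ is assumed in [14, Theorem 4.2], from which [14, Theorem 6.2] is derived, but it is not repeated in the latter statement. If $X$ is not closed, apply Proposition A.1 to $\hat\Phi$ on $K\mathcal B$, using (R5) and (R6). It shows that the supremum of the deviations in (R4) exceeds $\frac12(\epsilon/\alpha)^{1/\nu}$ with exponentially small probability. Outside that event, (R4) gives $d(x^N,X^\#)<\epsilon$ almost surely. □

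**4.4. Further remarks.** Theorem 4.1 applies, with constant $\eta$, whenever $\Xi$ is compact and the KKT sets are nonempty and uniformly bounded over $\mathcal X\times\Xi$. Nothing needs to be known about how second-stage stationary points appear, merge, or vanish as $x$ varies.

Like [14, Theorem 6.2], our results assert the existence of $c(\epsilon)$ and $\beta(\epsilon)$. We obtain them by compactness and do not estimate their dependence on $\epsilon$. Quantitative assumptions such as error bounds remain relevant for that purpose.

## Appendix

We show that Lemma 3.1 also gives a uniform estimate for piecewise continuous mappings, with no Hölder condition. Here $\mathcal X\subset\mathbb R^m$ is any nonempty compact set. A stochastic piecewise continuous mapping on $\mathcal X$ [14, Definition 4.1] is a finite union $\Gamma=\bigcup_j\Gamma_j$ that has, among others, the following properties.

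- **(P1)** Each $\Gamma_j$ has nonempty compact values and is Pompeiu-Hausdorff continuous on a set $\mathbb T_j\subset\mathbb R^m\times\mathbb R^r$, and is empty elsewhere. Each $\mathbb T_j$ is the closure of its interior, and these sets cover $\mathcal X\times\Xi$.
- **(P2)** The projection $D_j$ of $\mathbb T_j$ onto $\mathbb R^m$ is closed.
- **(P3)** Let $D_j'$ be the projection of $\operatorname{int}\mathbb T_j$. If $x^k\in D_j'$ and $x^k\to x$, then for a.a. $\xi$ with $(x,\xi)\in\mathbb T_j$ we have $(x^k,\xi)\in\mathbb T_j$ for all large $k$.

**Proposition A.1.** *Suppose that $\Gamma$ satisfies (P1)–(P3) and Assumption 3.1(b). For every $\epsilon>0$ there are $c,\beta>0$ such that, for all $N\ge1$,*

$$
\operatorname{Prob}\Big\{\sup_{x\in\mathcal X}\mathbb D(F_N(x),F(x))>\epsilon\Big\}\le ce^{-\beta N}.
$$

The use of indicators in Step 1 comes from the proof of [14, Proposition 4.1]. Step 2 is an exponential form of the classical one-sided uniform law; see Ferguson [8, Chapter 16].

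*Proof. Step 1.* Let $\chi_j(x)$ be the indicator of $\{\xi:(x,\xi)\in\mathbb T_j\}$. If $x^k\in D_j'$ tends to $x$, then (P3) and closedness of $\mathbb T_j$ give $\chi_j(x^k)\to\chi_j(x)$ almost surely, hence in $L^1$.

The $L^1$ convergence extends to sequences in $D_j$. Indeed, $D_j'$ is dense in $D_j$, so the case just treated supplies $\tilde x^k\in D_j'$ with

$$
\|\tilde x^k-x^k\|+\|\chi_j(\tilde x^k)-\chi_j(x^k)\|_{L^1}\le1/k,
$$

and it also gives $\chi_j(\tilde x^k)\to\chi_j(x)$ in $L^1$.

Fix a nonempty index set $J$. For $a=(x,u)$ in the compact set $Z_J=(\mathcal X\cap\bigcap_{j\in J}D_j)\times\mathcal B$, put

$$
\psi_J(a,\xi)=\max\Big\{-\eta(\xi),\ \max_{j\in J}\sigma(u,\Gamma_j(x,\xi))\Big\},\qquad\bar\psi_J(a)=\mathbb E[\psi_J(a,\xi)].
$$

Then $|\psi_J|\le\eta$ almost surely. Each $\sigma(u,\Gamma_j(x,\xi))$ is continuous on the closed set where $(x,\xi)\in\mathbb T_j$ and equals $-\infty$ elsewhere. So $\psi_J(\cdot,\xi)$ is upper semicontinuous.

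If $a^k=(x^k,u^k)\to a$ in $Z_J$, every subsequence has a further subsequence along which $\chi_j(x^k)\to\chi_j(x)$ almost surely for all $j\in J$. Along it, $\psi_J(a^k,\xi)\to\psi_J(a,\xi)$ almost surely. By dominated convergence, $\bar\psi_J$ is continuous.

*Step 2.* For $\bar a\in Z_J$, let

$$
Y_k(\xi)=\sup\{\psi_J(a,\xi):a\in Z_J\cap B(\bar a,1/k)\}-\bar\psi_J(\bar a)-\epsilon/2.
$$

The graphs of the $\Gamma_j$ are closed, so $Y_k$ is measurable by §2.1. Upper semicontinuity gives $\mathbb E[\lim_kY_k]=-\epsilon/2$. Take $k$ and $\rho$ from Lemma 3.1.

Choose a relative neighborhood $U\subset Z_J\cap B(\bar a,1/k)$ of $\bar a$ on which $\bar\psi_J\ge\bar\psi_J(\bar a)-\epsilon/2$. If

$$
\frac1N\sum_{i=1}^N\psi_J(a,\xi^i)\ge\bar\psi_J(a)+\epsilon\tag{8}
$$

for some $a\in U$, then $\sum_iY_k(\xi^i)\ge0$, which has probability at most $\rho^N$. Cover each of the finitely many sets $Z_J$ by finitely many such neighborhoods. The probability that (8) holds for some $J$ and $a\in Z_J$ is then at most $ce^{-\beta N}$ for suitable $c,\beta>0$.

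*Step 3.* Given $x\in\mathcal X$, take $J=\{j:x\in D_j\}$. For $u\in\mathcal B$ and every $\xi\in\Xi$ at which the bound in Assumption 3.1(b) holds, we have $\psi_J((x,u),\xi)=\sigma(u,\Gamma(x,\xi))$. Almost surely every sample point is such a $\xi$. By (4), $\bar\psi_J(x,u)=\sigma(u,F(x))$.

Suppose that $v\in F_N(x)$ and $d(v,F(x))>\epsilon$. Let $p$ be the projection of $v$ onto $F(x)$, and let $u=(v-p)/\|v-p\|$. Then

$$
\sigma(u,F_N(x))\ge u^Tv>u^Tp+\epsilon=\sigma(u,F(x))+\epsilon,
$$

so (8) holds at $a=(x,u)$. Step 2 completes the proof. □

**Remark A.1.** On a nonatomic probability space, as in [14], one has $\mathbb E[\Gamma(x,\xi)]=F(x)$; see Hess [9, Theorem 5.4]. Proposition A.1 and the error bound assumed in [14, Theorem 4.2] therefore give that theorem too, including its case of nonconvex $X$.

The proof in [14] applies a result for Hölder continuous mappings to unions of pieces. For fixed $\xi$, such a union can jump in $x$. An example is $\Gamma_1=\{1\}$ on $\{x\ge\xi\}$ and $\Gamma_2=\{-1\}$ on $\{x\le\xi\}$, with $\xi$ uniform on $[-1,1]$. That step thus appears to need a further argument, which Proposition A.1 provides.
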